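# Two Adversaries Cost More Than One — The Sample Complexity of Enforcing Both LabelDP and Correlation-aware Privacy on Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Label differential privacy (LabelDP) limits what a report tells an adversary who knows the user's attributes. Correlation-aware label local differential privacy (CLLDP) limits what it tells one who knows only the population. CLLDP was proposed as a tightening of LabelDP, but neither implies the other. In this paper, we determine the cost of enforcing both, for $d$ attribute values, two labels of frequency at least $1/4$, and budget $\epsilon\le1$. Consider joint distribution estimation or classification at a small constant error, with $d\ge\epsilon^{-2}$ and conditional attribute probabilities at most $3/d$. Either guarantee alone is achievable with $O(d/\epsilon^2)$ users. We prove that both together require $\Theta(d/\epsilon^4)$, however the parties interact. If CLLDP is allowed a slack $\delta$ with $e^{-1/\epsilon^2}\le\delta\le\min\{\epsilon^4,1/d\}$, the optimum becomes $\Theta(d\sqrt{\log(1/\delta)}/\epsilon^3)$. It is attained by a new protocol, *paired cell response*, which needs no prior bound on the correlation. With a fixed number $R$ of rounds, the optimum is $d/\epsilon^{3+1/(2^R-1)}$ up to logarithmic factors.

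**Index Terms**—Local differential privacy; Label privacy; Joint distribution estimation; Lower bounds; Interactivity.

## 1 Introduction

In many training sets the label is the only sensitive field. LabelDP [2] therefore lets a user publish her attributes and randomize only her label. The published attributes, however, may themselves predict the label [3], [4]. Xue et al. [1] respond with CLLDP, which requires the whole report to be nearly independent of the label. They present it as a stronger model than LabelDP, and give a protocol for it, $k$ heads response (kHR).

CLLDP in fact addresses a different adversary. An analogous gap is known for coordinate-wise privacy [5], and for kHR it is large.

**Example 1.** *The dataset $\mathrm U(1,50)$ of [1] has 50 attribute values and five equally likely labels, independent of the attribute. At $\epsilon=1$, kHR uses $k=1$ and reports the true attribute–label pair with probability about $0.26$. This is about 87 times the probability of any other pair. Suppose an adversary knows a user's attribute and sees it in her report. His confidence in the reported label rises from 20% to about 96%. Under 1-LabelDP it could not exceed 41%.*

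A collector often knows the attributes of some users and not of others. A model that tightens LabelDP should therefore impose both guarantees, and we call this *two-sided label privacy*. Local differential privacy (LDP) on the whole record achieves it, but needs $d$ times as many users as LabelDP. We ask how much of the utility gain of [1] survives two-sided label privacy. Table 1 gives the answer in the simplest regime.

**TABLE 1.** Users needed at a small constant error, for belief $\omega=3/d$ and $d\ge\epsilon^{-2}$. A positive slack lies in the range (1), and $\tilde\Theta$ hides powers of $\log(1/\delta)$.

| Guarantee | Rounds | Users |
|---|---|---|
| LabelDP only | 1 | $\Theta(d/\epsilon^2)$ |
| CLLDP only (kHR [1]) | 1 | $O(d/\epsilon^2)$ |
| LDP [6], [7] | 1 | $\Theta(d^2/\epsilon^2)$ |
| Both, $\delta=0$ (Theorem 1) | any | $\Theta(d/\epsilon^4)$ |
| Both, $\delta>0$ (Theorem 2) | unrestricted | $\Theta(d\sqrt{\log(1/\delta)}/\epsilon^3)$ |
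| Both, $\delta>0$ (Theorem 3) | fixed $R$ | $\tilde\Theta(d/\epsilon^{3+1/(2^R-1)})$ |

The exponent 3 has a short informal explanation. Split the attribute domain into $m$ cells. If users could reveal their cells, estimation would take $d^2/(m\epsilon^2)$ users. Before a cell can be safely revealed, its label bias must be known to within $\epsilon$, so that it can be cancelled. Learning these biases under LabelDP takes $m/\epsilon^4$ users. The two costs meet at $m=\epsilon d$.

Our contributions, all for two labels of frequency at least $1/4$ and $\epsilon\le1$, are as follows.

- For $\delta=0$, we find the optimal sample complexity up to constants for every belief $\omega\ge3/d$.
- For small positive $\delta$, we design paired cell response and prove it optimal up to constants, including its dependence on $\delta$.
- For belief $3/d$ and $d\ge\epsilon^{-2}$, we find the exponent for each number of rounds: $4,\ 10/3,\ 22/7,\dots$
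- Our lower bounds allow each user to report in every round, as in the decision tree protocol of [1]. At a small constant error they also hold for classification.

Sec. 2 gives preliminaries, and Sec. 3 defines the model and states the results. Sec. 4 presents the protocol, Sec. 5 proves the lower bounds, and Sec. 6 treats classification. Sec. 7 discusses related work and Sec. 8 concludes.

## 2 Preliminaries

### 2.1 Local Protocols

Each of $n$ users holds a record $(X_i,Y_i)\in[d]\times\{\pm1\}$. Several attributes are merged into one by Cartesian product. We take $d\ge4$ to be a power of two. The lower bounds do not use this, and the protocols extend to other $d$ by padding.

An $R$-round protocol begins with public coins $T^0$. In round $j$, every user may send a message that depends on her record, her own private coins, and the transcript $T^{j-1}$. Appending these messages gives $T^j$. Messages and public coins take finitely many values. The collector's output is computed from $T=T^R$.

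Throughout, $0<\epsilon\le1$. The symbols $c,C,\lesssim,\gtrsim,\asymp$ refer to positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Label Differential Privacy

**Definition 1** (LabelDP [2]). *A protocol is $\epsilon$-LabelDP if changing one label in any dataset changes the probability of every transcript by a factor of at most $e^\epsilon$.*

## 3 Label Privacy Model

### 3.1 Problem Formulation

Records are drawn independently from an unknown distribution $P$. Write $\pi_y=\Pr\{Y=y\}$ and $P_y(x)=\Pr\{X=x\mid Y=y\}$. For a *belief* $\omega\in[3/d,1]$, let
$$\mathcal P_\omega=\{P:\ \pi_y\ge1/4\ \text{ and }\ P_y(x)\le\omega\ \text{ for all }x,y\}.$$
The belief in [1] depends on how many attribute values a mechanism outputs. Our $\omega$ is its value for a single output value, which lets us compare arbitrary mechanisms on one class. The choice $\omega=1$ assumes nothing about the correlation.

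A protocol is *$\alpha$-accurate* if its estimate satisfies $\mathrm E\|\hat P-P\|_1\le\alpha$ for every $P\in\mathcal P_\omega$.

### 3.2 Two-sided Label Privacy

**Definition 2** (CLLDP, after [1]). *A protocol is $(\epsilon,\delta)$-CLLDP if for every $P\in\mathcal P_\omega$, user $i$, label $y$ and event $E$,*
$$\Pr\{T\in E\mid Y_i=y\}\le e^\epsilon\Pr\{T\in E\mid Y_i=-y\}+\delta.$$

The model of [1] has $\delta=0$.

**Definition 3** (Two-sided label privacy). *A protocol is $(\epsilon,\delta)$-two-sided private if it is both $\epsilon$-LabelDP and $(\epsilon,\delta)$-CLLDP.*

Let $n_R^*$ be the least number of users of an $\alpha$-accurate, two-sided private protocol with at most $R$ rounds. Let $n^*=\min_Rn^*_R$. We compare these numbers with
$$n_0=\frac{d}{\epsilon^2\alpha^2}.$$

**Each guarantee alone.** Publishing $X$ together with a randomized response to $Y$ estimates $P(x,y)$ with variance $O(\Pr\{X=x\}/(n\epsilon^2))$. So $O(n_0)$ users suffice under LabelDP.

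In kHR with $k=1$, the true pair is more likely than each other pair by the margin $(e^\epsilon-1)/(e^\epsilon-1+2d\omega)$. Its expected $\ell_1$ error is at most $\sqrt{2d/n}$ divided by this margin. Taking the better of kHR and LDP, $O(n_0\min\{d,(d\omega)^2\})$ users suffice under CLLDP.

### 3.3 Main Results

The following theorems hold for $0<\alpha\le\alpha_0$, where $\alpha_0$ is an absolute constant.

**Theorem 1.** *For $\delta=0$ and every $\omega\in[3/d,1]$,*
$$n^*\asymp n_1^*\asymp n_0\min\{d,\ (d\omega/\epsilon)^2\}.$$

Thus restoring LabelDP replaces $\omega$ by $\omega/\epsilon$ in the rate of [1]. For positive slack, put $\lambda=\log(1/\delta)$ and assume
$$e^{-1/(\alpha\epsilon)^2}\le\delta\le\min\{\epsilon^4,1/d\}.\tag{1}$$

**Theorem 2.** *Under (1), for every $\omega\in[3/d,1]$,*
$$n^*\asymp n_0\min\Big\{d,\ 1+\frac{\alpha\sqrt\lambda}{\epsilon}\Big\}.$$
*The upper bound uses at most $1+\log_2d$ rounds and one report per user.*

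This rate does not depend on $\omega$. Knowing the belief in advance saves at most a constant factor.

**Theorem 3.** *Assume (1), $\omega=3/d$ and $d\ge\epsilon^{-2}$. For $R\ge1$ and $\rho=1/(2^R-1)$,*
$$n_0+\frac{d\sqrt\lambda}{\epsilon^3\alpha}\Big(\frac1{\alpha\epsilon\sqrt\lambda}\Big)^{\rho}\ \lesssim\ n_R^*\ \lesssim\ n_0+R\,\frac{d\sqrt\lambda}{\epsilon^3\alpha}\Big(\frac{\sqrt\lambda}{\alpha\epsilon}\Big)^{\rho}.$$

## 4 Perturbation Protocol

In this section, we first describe one round of paired cell response. We then show how each round prepares the next, and finally set the parameters.

### 4.1 Paired Cell Response

The public coins put $[d]$ in uniformly random order. For a power of two $m\le d$, let $\Pi_m$ be the partition into $m$ equal consecutive cells.

A *certificate* on $\Pi_m$ consists of a number $\gamma\in(0,1]$ and three distributions $\nu,\mu_+,\mu_-$ on the cells. It is *valid* for $P$ if
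$$\big|\gamma P_y(g)+(1-\gamma)\nu(g)-\mu_y(g)\big|\le\frac\epsilon8\,\mu_y(g)\qquad\text{for all }g\in\Pi_m\text{ and }y.\tag{2}$$

A round uses a certificate on $\Pi_m$ to estimate $P$ on $\Pi_{m'}\times\{\pm1\}$, where $m'\ge m$. Let $\Delta=\mu_+-\mu_-$ and $\tau=\tanh(\epsilon/4)\ge\epsilon/5$.

**Algorithm 1** Paired cell response: user side

1. Draw $A\sim\mathrm{Bernoulli}(\gamma)$. If $A=1$, let $G\in\Pi_m$ be the cell of $X$. Otherwise draw $G\sim\nu$.
2. If $\Delta(G)=0$, set $Z=\{G\}$. Otherwise draw $G'$ among the cells where $\Delta$ has the opposite sign, with probability proportional to $|\Delta(G')|$. Set $Z$ to the unordered pair $\{G,G'\}$.
3. Draw independent uniform signs $\sigma(h,y)$ for $h\in\Pi_{m'}$ and $y=\pm1$.
4. Draw $B\in\{\pm1\}$ with mean $\tau A\,\sigma(h(X),Y)$, where $h(X)\in\Pi_{m'}$ contains $X$.
5. Report $(Z,\sigma,B)$.

**Lemma 1.** *Algorithm 1 is $\epsilon/2$-LabelDP for every certificate. If the certificate is valid, the laws of the report given $Y=1$ and $Y=-1$ are within a factor $e^\epsilon$.*

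*Proof.* The pair $(Z,\sigma)$ is generated without reading $Y$. Given all earlier choices, each value of $B$ has probability between $(1-\tau)/2$ and $(1+\tau)/2$. The ratio of these bounds is $e^{\epsilon/2}$, which proves the first claim.

The positive and negative parts of $\Delta$ have the same mass $\Delta_0$. For $z=\{g,g'\}$ with $\Delta(g)>0>\Delta(g')$,
$$\sum_{g''}\Delta(g'')\Pr\{Z=z\mid G=g''\}=\frac{\Delta(g)|\Delta(g')|+\Delta(g')\Delta(g)}{\Delta_0}=0.$$
The sum also vanishes for singletons $z$. Hence $G\sim\mu_+$ and $G\sim\mu_-$ give $Z$ the same law $\zeta$.

By (2), the actual law of $Z$ given either label lies between $(1-\epsilon/8)\zeta$ and $(1+\epsilon/8)\zeta$. So $Z$ contributes a factor of at most $e^{\epsilon/2}$, and so does $B$. The signs $\sigma$ are independent of $(Y,Z)$. □

### 4.2 Calibration and Refinement

Suppose $N$ fresh users report. For $h\in\Pi_{m'}$ inside $g\in\Pi_m$, the collector computes
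$$\hat P(h,y)=\frac1{N\gamma\tau}\sum_{i}U_i,\qquad U_i=\mathbf 1\{g\in Z_i\}\,B_i\,\sigma_i(h,y).\tag{3}$$

**Lemma 2.** *For every certificate, valid or not, (3) is unbiased, and its expected $\ell_1$ error is at most $15m'/(\gamma\epsilon\sqrt{mN})$.*

*Proof.* Averaging over $B$ and $\sigma$ leaves only the event $\{A=1,\ h(X)=h,\ Y=y\}$, on which $g\in Z$. Thus $\mathrm EU_i=\gamma\tau P(h,y)$.

Also $\mathrm EU_i^2=q(g):=\Pr\{g\in Z\}$, and $\sum_gq(g)\le2$. By Cauchy–Schwarz, the expected error is at most
$$\frac{2m'}{m}\sum_g\frac{\sqrt{q(g)}}{\gamma\tau\sqrt N}\le\frac{2\sqrt2\,m'}{\gamma\tau\sqrt{mN}}.\qquad\square$$

**Lemma 3.** *Let $0<\delta\le1/d$. Given a valid certificate on $\Pi_m$ with $\gamma\ge1/2$, a round with $N\ge C\lambda m'^2/(m\epsilon^4)$ users yields a certificate on $\Pi_{m'}$ with $\gamma'=1/2$. The new certificate is valid with probability at least $1-\delta m'/(4d)$.*

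*Proof.* The collector knows $\bar q(g)=\zeta\{z:g\in z\}$. We have $\sum_g\bar q(g)\le2$, and validity gives $q(g)\le2\bar q(g)$. Put $s=\log(16d/\delta)\le4\lambda$. For $h\subseteq g$, define the error bar
$$b(h)=\frac{2}{\gamma\tau}\Big(\sqrt{\bar q(g)s/N}+s/N\Big).$$
By Bernstein's inequality, all $2m'$ estimates are within their error bars, except with probability $4m'e^{-s}=\delta m'/(4d)$. Replacing negative estimates by zero preserves this. For $C$ large,
$$\sum_hb(h)\le\frac{20}{\epsilon}\Big(m'\sqrt{\frac{2s}{mN}}+\frac{m's}N\Big)\le\frac\epsilon{32}.$$

Let $\hat\pi_y=\sum_h\hat P(h,y)$ and $\hat P_y=\hat P(\cdot,y)/\hat\pi_y$, taken uniform if $\hat\pi_y=0$. The new certificate is
$$\gamma'=\tfrac12,\qquad\nu'=b\big/\textstyle\sum_hb(h),\qquad\mu_y'=\tfrac12(\hat P_y+\nu').$$
When the error bars hold, $|\hat\pi_y-\pi_y|\le\epsilon/32$. Since $\pi_y\ge1/4$,
$$|P_y(h)-\hat P_y(h)|\le\frac{b(h)+\hat P_y(h)\,|\hat\pi_y-\pi_y|}{\pi_y}\le\frac\epsilon8\big(\nu'(h)+\hat P_y(h)\big).$$
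Dividing by two gives (2). □

### 4.3 Overall Construction and Privacy Analysis

**Algorithm 2** Paired cell response: collector side

*Input:* powers of two $m_0\le\dots\le m_\ell\le d$, and a certificate on $\Pi_{m_0}$.

1. For each $j$ with $m_{j+1}>m_j$, in order, use fresh users to obtain a certificate on $\Pi_{m_{j+1}}$ by Lemma 3.
2. Run a last round with $m=m_\ell$, $m'=d$ and $\lceil225\,d\,n_0/(\gamma^2m_\ell)\rceil$ fresh users. Return (3).

The output is $\alpha$-accurate by Lemma 2. Each user reports once, so the protocol is $\epsilon$-LabelDP by Lemma 1.

For CLLDP, fix a user. The transcript before her round is independent of her record. Given that transcript and her report, the rest of $T$ is also independent of her record. By Lemma 1, Definition 2 therefore holds with slack equal to the probability that her certificate is invalid. The failure probabilities in Lemma 3 sum to at most $\delta/2$. It thus suffices that the initial certificate be valid with probability $1-\delta/2$, and that it have $\gamma\ge1/2$ if Step 1 is used.

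### 4.4 The Parameter Setting

**Upper bound in Theorem 1.** Take $\ell=0$. The one-cell certificate with $\gamma=1$ is always valid and uses $O(dn_0)$ users. Alternatively, take $m_0=d$, uniform $\nu,\mu_\pm$, and $\gamma=\epsilon/(8d\omega)$. This certificate is valid on all of $\mathcal P_\omega$, because $\gamma|P_y(x)-1/d|\le\gamma\omega=\epsilon/(8d)$. It uses $O(n_0(d\omega/\epsilon)^2)$ users. □

For the other two bounds, let $M=d\epsilon/(\alpha\sqrt\lambda)$. Then
$$\frac{\lambda M}{\epsilon^4}=\frac{dn_0}M=\frac{d\sqrt\lambda}{\epsilon^3\alpha}.\tag{4}$$
Let $\mathrm{rd}(t)$ be the largest power of two not exceeding $\max\{1,\min\{d,t\}\}$.

**Upper bound in Theorem 2.** Start with the one-cell certificate and double the number of cells up to $m=\mathrm{rd}(M)$. If $m=1$, Step 1 is empty. Otherwise $m\le M$, and by (4) Step 1 costs $O(\lambda m/\epsilon^4)=O(dn_0/m)$. The total is $O(dn_0/m)$, and $d/m\le2\min\{d,\max\{1,\alpha\sqrt\lambda/\epsilon\}\}$. □

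**Upper bound in Theorem 3.** Let $K=(3\sqrt\lambda/(\alpha\epsilon))^\rho\ge1$. For $0\le j\le R-1$, put
$$t_j=MK^{1-2^{R-j}},\qquad m_j=\mathrm{rd}(t_j/768).$$
Then $t_0=\epsilon^2/(\omega\lambda)$, $t_{R-1}=M/K$, and $t_{j+1}^2/t_j=MK$.

Start with $\gamma=1$ and uniform $\nu,\mu_\pm$. This certificate is valid if $m_0=1$. Otherwise, each $P_y(g)$ is a sum of numbers in $[0,\omega]$ sampled without replacement, with mean $1/m_0$. Chernoff bounds apply to such sums [8]. So each of the $2m_0$ conditions in (2) fails with probability at most
$$2\exp\big(-\epsilon^2/(192m_0\omega)\big)\le2\delta^4.$$
The total failure probability is at most $4d\delta^4\le\delta/2$.

If $m_{j+1}>m_j$, then $m_{j+1}\lesssim t_{j+1}$ and $m_j\gtrsim t_j$. That round therefore costs $O(\lambda MK/\epsilon^4)$. The last round costs $O(n_0+Kdn_0/M)$. Summing and using (4) gives the bound. □

## 5 Lower Bounds

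We first describe the posterior that a LabelDP transcript induces on the population. We then show that a report cannot localize an attribute safely until this posterior is sharp. Since localization is what sharpens the posterior, this gives a recursion over rounds.

### 5.1 Hard Populations

Let $\theta$ be uniform on $[-1,1]^d$, and let
$$P_\theta(x,y)=\frac{1+y\theta_x/2}{2d}.$$
Each $P_\theta$ lies in $\mathcal P_{3/d}\subseteq\mathcal P_\omega$ and has the uniform attribute marginal $u$.

Fix an $\epsilon$-LabelDP protocol and a realizable transcript $T^j$. Private coins are independent across users, so the probability of $T^j$ given the records is proportional to $\prod_if_{ij}(X_i,Y_i)$. The factor $f_{ij}$ is determined by $T^{j-1}$ and user $i$'s message in round $j$. Normalize it as
$$f_{ij}(x,y)=w_{ij}(x)+y\beta_{ij}(x),$$
where $w_{ij}$ is a probability vector. Initially $w_{i0}=u$ and $\beta_{i0}=0$. Definition 1 gives
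$$|\beta_{ij}(x)|\le\tanh(\epsilon/2)\,w_{ij}(x)\le\tfrac\epsilon2\,w_{ij}(x).\tag{5}$$
The posterior density of $\theta$ given $T^j$ is
$$p_j(\theta)\propto\prod_i\Big(1+\tfrac12\langle\beta_{ij},\theta\rangle\Big),\tag{6}$$
and every factor lies in $[3/4,5/4]$.

Define $I_j(x)=\sum_i\beta_{ij}(x)^2$. The Hessian of $-\log p_j$ lies between $0$ and $\sum_i\beta_{ij}\beta_{ij}^\top$. By Taylor's theorem and the triangle inequality in $\mathbb R^n$, whenever $\theta$ and $\theta+\xi$ are in the cube,
$$\log\frac{p_j(\theta)}{p_j(\theta+\xi)}\le-\langle\nabla\log p_j(\theta),\xi\rangle+\frac12\Big(\sum_x|\xi_x|\sqrt{I_j(x)}\Big)^2.\tag{7}$$

To avoid the boundary of the cube, let $S_j$ be the set of $x$ with $\mathrm E[\theta_x^2\mid T^{j'}]\le3/4$ for all $j'\le j$. These sets decrease with $j$. The conditional expectations form a nonnegative martingale starting at $1/3$, so the maximal inequality gives
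$$\mathrm E|S_R|\ge5d/9.\tag{8}$$
Our measure of progress is
$$J_j=\frac1d\,\mathrm E\sum_{x\in S_j}I_j(x),\qquad J_0=0.$$

### 5.2 Concentration Requires Information

**Lemma 4.** *Fix $T^j$, $a\in\mathbb R^d$, $a_0\in\mathbb R$, $\eta>0$ and $s\ge12$. Suppose that*
$$p_j\{\theta:|\langle a,\theta\rangle-a_0|>\eta\}\le e^{-s}.$$
*Let $r_x=\max\{a_x,0\}$ for $x\in S_j$, and $r_x=0$ otherwise. Then*
$$\|r\|^2\le\max\Big\{(96\eta)^2,\ \frac{60\eta}{\sqrt s}\sum_xr_x\sqrt{I_j(x)}\Big\}.$$

*Proof.* Assume $\|r\|>96\eta$, and put $v=24\eta\,r/\|r\|^2$, so that $\|v\|\le1/4$. Draw $\theta\sim p_j$ and let
$$\theta'=\theta+\xi,\qquad\xi_x=v_x(1-\theta_x^2).$$
In each coordinate this map fixes $\pm1$ and has derivative $1-2v_x\theta_x\ge1/2$. It is therefore a smooth bijection of the cube. Let $p'$ be the law of $\theta'$, and let $H=\sum_xv_x\sqrt{I_j(x)}$.

By change of variables,
$$\mathrm{KL}(p'\|p_j)=\mathrm E\Big[\log\frac{p_j(\theta)}{p_j(\theta')}-\sum_x\log(1-2v_x\theta_x)\Big].$$
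Apply (7) and the bound $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. Integration by parts gives $\mathrm E[(1-\theta_x^2)\,\partial_x\log p_j]=2\,\mathrm E\theta_x$, so the first-order terms cancel. Hence
$$\mathrm{KL}(p'\|p_j)\le H^2/2+4\|v\|^2\le H^2/2+1/4.$$

For the reverse bound, consider $D=\langle a,\xi\rangle=\sum_xr_xv_x(1-\theta_x^2)$. It lies in $[0,24\eta]$, and $\mathrm ED\ge6\eta$ by the definition of $S_j$. Thus $\Pr\{D>2\eta\}\ge2/11$.

If $\theta$ is in the slab $|\langle a,\cdot\rangle-a_0|\le\eta$ and $D>2\eta$, then $\theta'$ is outside it. So the outside of the slab has $p'$-mass at least $2/11-e^{-s}\ge1/6$, and $p_j$-mass at most $e^{-s}$. Data processing gives
$$\mathrm{KL}(p'\|p_j)\ge s/6-\log2.$$

Together these bounds give $H^2\ge s/3-2\ge s/6$. Substituting the definition of $v$ and using $24\sqrt6<60$ completes the proof. □

**Lemma 5.** *For $\alpha\le\alpha_0$, every $\alpha$-accurate $\epsilon$-LabelDP protocol has $J_R\gtrsim\alpha^{-2}$. Consequently $n\gtrsim n_0$ and $n\ge d$.*

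*Proof.* Put $\hat\theta_x=2d(\hat P(x,1)-\hat P(x,-1))$. Accuracy gives $\mathrm E\sum_x|\hat\theta_x-\theta_x|\le2d\alpha$.

For $x\in S_R$, apply Lemma 4 with $a$ the $x$-th unit vector, $a_0=\hat\theta_x$, $s=12$ and $\eta=e^{12}\,\mathrm E_{p_R}|\hat\theta_x-\theta_x|$. Its hypothesis holds by Markov's inequality. We obtain
$$\mathrm E_{p_R}|\hat\theta_x-\theta_x|\gtrsim\frac1{1+\sqrt{I_R(x)}}.$$
By (8) and Cauchy–Schwarz,
$$\Big(\frac{5d}9\Big)^2\le\Big(\mathrm E\sum_{x\in S_R}\frac1{1+\sqrt{I_R(x)}}\Big)\Big(\mathrm E\sum_{x\in S_R}\big(1+\sqrt{I_R(x)}\big)\Big)\lesssim d\alpha\cdot d\,(1+\sqrt{J_R}).$$
For small $\alpha_0$, this gives $J_R\gtrsim\alpha^{-2}$. The other claims follow because (5) implies $J_R\le n\epsilon^2/(4d)$. □

### 5.3 Progress in One Round

**Lemma 6.** *Let a protocol be $(\epsilon,\delta)$-two-sided private, with $0<\delta\le\min\{\epsilon^4,1/d\}$ and $n\ge d$. Then for every $j<R$,*
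$$J_{j+1}\le C\,\frac{n\epsilon^2}d\Big(\epsilon^2+\frac1d+\epsilon\sqrt{\frac{J_j}\lambda}\Big).$$

*Proof.* Fix a user $i$. Let $V$ consist of $T^j$ and her message in round $j+1$. Then $w=w_{i,j+1}$ and $\beta=\beta_{i,j+1}$ are functions of $V$.

*Step 1: privacy confines $\theta$ to a slab.* Fix $\theta$, and let $Q_\pm$ be the laws of $V$ given $Y_i=\pm1$. For $E=\{Q_+>e^{2\epsilon}Q_-\}$, Definition 2 gives $Q_+(E)\le e^{-\epsilon}Q_+(E)+\delta$. Hence $Q_-(E)\le Q_+(E)\le2\delta/\epsilon$. By symmetry, $|\log(Q_+/Q_-)(V)|\le2\epsilon$ except with probability $4\delta/\epsilon$.

The mean of a random sign is a $\frac12$-Lipschitz function of its log-odds. So outside the exceptional event, $\mathrm E[Y_i\mid V,\theta]$ is within $\epsilon$ of $\mathrm E[Y_i\mid\theta]=\langle u,\theta\rangle/2$. On the other hand, Bayes' rule gives
$$\mathrm E[Y_i\mid V,\theta]=\frac{\sum_x\beta(x)+\langle w,\theta\rangle/2}{1+\langle\beta,\theta\rangle/2}.$$
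Multiplying out and using (5) shows that this is within $3\epsilon/4$ of $\langle w,\theta\rangle/2$. Therefore the set $F(V)=\{\theta:|\langle w-u,\theta\rangle|>4\epsilon\}$ satisfies
$$\Pr\{\theta\in F(V)\}\le4\delta/\epsilon.$$

*Step 2: the previous posterior already concentrates on this slab.* The posterior given $V$ differs from (6) in one factor, by a ratio in $[3/5,5/3]$. After normalization it is at least $p_j/3$. Hence $\mathrm E\,p_j(F(V))\le12\delta/\epsilon$.

Take $s=12+\lambda/4$. By Markov's inequality, $p_j(F(V))\le e^{-s}$ except with probability $C\delta^{3/4}/\epsilon\le C\epsilon^2$. Apply Lemma 4 with $a=w-u$, $a_0=0$ and $\eta=4\epsilon$. On the exceptional event, use $\|r\|^2\le1$. Since $r_x\le w(x)\le r_x+1/d$ on $S_j$,
$$\mathrm E\sum_{x\in S_j}w(x)^2\lesssim\frac1d+\epsilon^2+\frac\epsilon{\sqrt\lambda}\,\mathrm E\sum_{x\in S_j}w(x)\sqrt{I_j(x)}.\tag{9}$$

*Step 3: summing over users.* Let $W(x)=\sum_iw_{i,j+1}(x)$, and let $N_x$ count the users with attribute $x$. Bayes' rule and (5) give
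$$\Pr\{X_i=x\mid T^{j+1},\theta\}=\frac{w(x)+\beta(x)\theta_x/2}{1+\langle\beta,\theta\rangle/2}\ge\frac35\,w(x).$$
So $W(x)\le\frac53\mathrm E[N_x\mid T^{j+1},\theta]$. Each $N_x$ is binomial with parameters $n$ and $1/d$. Jensen's inequality then gives
$$\mathrm E\sum_xW(x)^2\le3(n+n^2/d)\le6n^2/d.$$
By Cauchy–Schwarz, $\mathrm E\sum_{x\in S_j}W(x)\sqrt{I_j(x)}\le n\sqrt{6J_j}$.

Finally, (5) and $S_{j+1}\subseteq S_j$ give
$$dJ_{j+1}\le\epsilon^2\sum_i\mathrm E\sum_{x\in S_j}w_{i,j+1}(x)^2.$$
Summing (9) over $i$ proves the lemma. □

### 5.4 Proofs of the Lower Bounds

**Lower bound in Theorem 1.** Fix a realizable $T$ and a user $i$, and write $w=w_{iR}$ and $\beta=\beta_{iR}$. For $P\in\mathcal P_\omega$ of full support, the other users' factors are positive and cancel in Definition 2. With $\delta=0$, this leaves $\langle w+\beta,P_+\rangle\le e^\epsilon\langle w-\beta,P_-\rangle$. By (5),
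$$\langle w,P_+\rangle\le e^{2\epsilon}\langle w,P_-\rangle.$$
By continuity, this holds for all distributions $P_\pm$ bounded by $\omega$.

Let $k=\lceil1/\omega\rceil\le(d+1)/2$, and let $t$ be the $k$-th largest entry of $w$. Take $P_+$ uniform on the $k$ largest entries and $P_-$ uniform on the $k$ smallest. Then the $k$ largest entries have average at most $e^{2\epsilon}\min\{t,1/d\}$. Hence $t\le e^2/d$, and
$$\sum_x(w(x)-t)_+\le(e^{2\epsilon}-1)kt\lesssim\frac\epsilon{d\omega}.$$
It follows that $\|w\|^2\lesssim1/d+(\epsilon/(d\omega))^2$. By Lemma 5 and (5),
$$\frac1{\alpha^2}\lesssim J_R\lesssim\frac{n\epsilon^2}d\Big(\frac1d+\frac{\epsilon^2}{(d\omega)^2}\Big).\qquad\square$$

**Lower bound in Theorem 2.** Let $J=\max_jJ_j\gtrsim\alpha^{-2}$. Lemma 6 holds with $J$ on both sides, so one of its three terms is at least $J/3$. Thus
$$n\gtrsim\frac d{\epsilon^2}\min\Big\{\frac J{\epsilon^2},\ Jd,\ \frac{\sqrt{J\lambda}}\epsilon\Big\}\gtrsim n_0\min\Big\{\frac1{\epsilon^2},\ d,\ \frac{\alpha\sqrt\lambda}\epsilon\Big\}.$$
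By (1), the last entry is at most the first. Combining this with $n\gtrsim n_0$ gives the bound, with a constant independent of $R$. □

**Lower bound in Theorem 3.** Let $z_j=J_j/(\lambda\epsilon^2)$. Since $1/d\le\epsilon^2$, Lemma 6 gives
$$z_0=0,\qquad z_{j+1}\le\frac\kappa2\big(1+\sqrt{z_j}\big),\qquad\kappa=\frac{4Cn\epsilon^2}{d\lambda}.$$
By induction, $z_j\le\kappa$ if $\kappa\le1$, and $z_j\le\kappa^{2-2^{1-j}}$ if $\kappa>1$.

Lemma 5 gives $z_R\gtrsim\Lambda^2$, where $\Lambda=1/(\alpha\epsilon\sqrt\lambda)$, and $\Lambda\ge1$ by (1). Since $2/(2-2^{1-R})=1+\rho\le2$, both cases yield $\kappa\gtrsim\Lambda^{1+\rho}$. Hence
$$n\gtrsim\frac{d\lambda}{\epsilon^2}\Lambda^{1+\rho}=\frac{d\sqrt\lambda}{\epsilon^3\alpha}\Lambda^\rho.$$
Lemma 5 supplies the term $n_0$. □

## 6 Classification under Two-sided Label Privacy

In [1], the joint distribution is a step toward training a classifier. We show that at a small constant error, skipping this step does not help. The *excess error* of a classifier $[d]\to\{\pm1\}$ is its misclassification probability minus that of the Bayes classifier.

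**Theorem 4.** *There is an absolute constant $\alpha_1>0$ with the following property. For each fixed $\alpha\le\alpha_1$, Theorems 1–3 also hold for the task of returning a classifier with expected excess error at most $\alpha$. The constants may depend on $\alpha$.*

*Proof.* The classifier $x\mapsto\arg\max_y\hat P(x,y)$ has excess error at most $\|\hat P-P\|_1$. This gives the upper bounds.

Sec. 5.4 uses accuracy only through the conclusions of Lemma 5. For fixed $\alpha$, these all follow from $J_R\ge1/2$, which we now prove.

Fix $T$ and a coordinate $x\in S_R$ with $I_R(x)\le1$. Let $\phi$ be the posterior density of $\theta_x$. Marginals of log-concave densities are log-concave [9], so $(\log\phi)''\le0$. Also, $p_R(\theta)e^{\theta_x^2/2}$ is log-convex in $\theta_x$, and by Hölder's inequality integration preserves log-convexity. So $(\log\phi)''\ge-1$.

Suppose $(\log\phi)'\ge8$ throughout $[-1,1]$. Then $1-\theta_x$ is stochastically dominated by an exponential variable of mean $1/8$. This gives $\mathrm E[\theta_x^2\mid T]\ge(7/8)^2>3/4$, contradicting $x\in S_R$. The case $(\log\phi)'\le-8$ is symmetric. Since $(\log\phi)'$ varies by at most 2, we get $|(\log\phi)'|\le10$, and hence $\phi\ge e^{-20}/2$.

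A prediction at $x$ that disagrees with the sign of $\theta_x$ adds $|\theta_x|/(2d)$ to the excess error. So either prediction adds at least $c/d$ in posterior expectation. By (8) and Markov's inequality, the expected number of such coordinates is at least $d(5/9-J_R)$. Therefore $\alpha\ge c(5/9-J_R)$, and $J_R\ge1/2$ when $\alpha_1$ is small. □

## 7 Related Work

**Label privacy.** LabelDP goes back to [2]. Its exposure to inference from attributes is discussed in [3], and Wu et al. [4] distinguish adversaries who do and do not know the features. Minimax rates under LabelDP alone appear in [10], [11]. CLLDP [1] is a local guarantee in the style of Pufferfish [12]. Jayawardana et al. [13], [14] quantify the leakage that correlation causes under LDP.

**Combining the two guarantees.** The closest work is that of Aliakbarpour et al. [5]. Applied to the label, their coordinate DP and Bayesian coordinate DP correspond to our two requirements. They observe that neither implies the other. They also design mechanisms for mean estimation and regression under a known bound on the dependence.

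Lopuhaä-Zwakenberg and Goseling [15] protect a sensitive component over a confidence set built from public data. Their independent reporting perturbs the two components separately, and so satisfies both guarantees. Naim et al. [16] hide a user's group when it is correlated with her value. We know of no earlier minimax rate for the conjunction, nor of its dependence on slack and rounds.

**Techniques.** Our protocol builds on several known ideas:

- a single randomized bit against random signs, from [17];
- revealing a block and privatizing within it, from [18];
- fake reports, as in [19];
- label-blind channels that cancel a known correlation, from the study of perfect privacy [20].

The new step is to certify the cancellation from label-private reports, and to stop refining at an intermediate resolution.

The transcript factorization in Sec. 5.1 is standard in interactive lower bounds [21]. Lemma 4 is a high-confidence relative of the van Trees inequality [22]. We apply it both to the estimator and to the privacy constraint, and the second use produces the recursion. Exponents involving $2^R-1$ arise from a similar square-root recursion in batched bandits [23].

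## 8 Conclusion

We determined how far the utility gain of CLLDP survives once the LabelDP guarantee is kept. In the regime of Table 1, each guarantee alone is achievable with $O(d/\epsilon^2)$ users, while both together require order $d/\epsilon^4$. Slack and interaction jointly reduce this to $d\sqrt{\log(1/\delta)}/\epsilon^3$, and no protocol does better. Neither slack nor interaction improves the rate without the other.

The results concern $\epsilon\le1$ and two labels that are not rare. We have not optimized constants or run experiments, and the two bounds in Theorem 3 differ by a factor of up to $R\lambda^\rho$. Many labels, rare labels, and adversaries who know only some of a user's attributes are left for future work.
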